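# Convex Extensions of Convex Functions without Regular Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a real-valued convex function which is lower semi-continuous along a class $\mathcal S$ of sequences. Barbet proved that a sequential process extends $f$ to a function of the same kind when the domain of $f$ is semi-regular and has a regular point. Working in Hausdorff topological vector spaces, we remove both hypotheses from the algebraic version of this theorem and from its uniqueness statement. For semi-regular domains we replace the regular point by a necessary and sufficient condition. For linear classes $\mathcal S$, such as the class of all sequences, we characterize the spaces in which the whole theorem holds on every convex domain. For the class of all sequences, a locally convex space has this property iff all its convergent sequences are finite dimensional or the sequential closure of each convex set is sequentially closed. In particular, the weak* dual of a Banach space $E$ has it iff $E$ is a Grothendieck space.

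**Keywords:** convex function, extension, lower semi-continuity, sequential closure.

**AMS Classification:** 26A51, 46A55, 54C20.

## 1 Extensions along segments

Throughout, $X$ is a real Hausdorff topological vector space and $\mathbb N=\{1,2,\dots\}$. As in Barbet [2], we fix a class $\mathcal S\subset X^{\mathbb N}$ such that:

(A1) $\mathcal S$ contains the class $\mathcal S_0$ of sequences lying in a segment;

(A2) $\mathcal S$ is stable under passing to subsequences;

(A3) $((1-t)x_n+ta)\in\mathcal S$ whenever $(x_n)\in\mathcal S$, $a\in X$ and $t\in[0,1]$.

We write $x_n\to_{\mathcal S}x$ when $(x_n)\in\mathcal S$ and $x_n\to x$. The terms *$\mathcal S$-continuous* and *$\mathcal S$-lower semi-continuous* ($\mathcal S$-l.s.c.) refer to this convergence, and *a.l.s.c.* means $\mathcal S_0$-l.s.c. The set of $\mathcal S$-limits of sequences of $A\subset X$ is denoted by $\widetilde A$, and $A$ is *$\mathcal S$-closed* if $\widetilde A=A$.

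Let $C$ be a nonempty convex set. A point $a\in C$ *sees* $x\in X$ if $(1-t)x+ta\in C$ for all $t\in\,]0,1]$. The points seen by some point of $C$ form the set $lin(C)\subset\widetilde C$. For $f:C\to\mathbb R$ and $x\in\widetilde C$ put
$$\widehat f(x)=\inf\{\liminf f(x_n):\ x_n\in C,\ x_n\to_{\mathcal S}x\},$$
$$\widehat C=\{x\in\widetilde C:\widehat f(x)<+\infty\},\qquad \widehat C_0=\widehat C\cap lin(C).$$
By (A2), for each real $r$,
$$\widehat f(x)<r\ \Longrightarrow\ x\in\widetilde{\{f<r\}}\ \Longrightarrow\ \widehat f(x)\le r.\tag{1}$$

The main result of [2], Theorem 17, makes two assumptions on $C$: it is *semi-regular*, that is $\widetilde C=lin(C)$, and it has a *regular point*, that is a point which sees all of $lin(C)$. The conclusion is that, for every $\mathcal S$-l.s.c. convex $f:C\to\mathbb R$, the function $\widehat f$ is a real-valued $\mathcal S$-l.s.c. convex extension of $f$ to $\widehat C$, and every real-valued a.l.s.c. convex extension of $f$ to a subset of $lin(C)$ is a restriction of $\widehat f$.

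In this section we find the exact substitute for the regular point (Theorem 4). In the next two we determine when both assumptions can be dropped (Theorems 8 and 9).

A sequence is called *finite dimensional* if its terms span a finite dimensional space. A set is *thin* if all $\mathcal S$-convergent sequences of its points are finite dimensional. We begin with three elementary facts.

**Proposition 1** *Let $C$ be convex.*

*(i) If $a$ sees $x$, $c\in C$ and $s\in\,]0,1]$, then $(1-s)c+sa$ sees $x$. For any $x,y\in lin(C)$, some point of $C$ sees every point of $[x,y]$.*

*(ii) The limit of a convergent finite dimensional sequence of $C$ belongs to $lin(C)$.*

*(iii) A real-valued a.l.s.c. convex function $g$ on a finite dimensional convex set $D$ is l.s.c.*

**Proof.** (i) For $t\in\,]0,1]$, the point $(1-t)x+tsa+t(1-s)c$ is a convex combination of $c$ and of $(1-\tau)x+\tau a\in C$, where $\tau=ts/(1-t+ts)$. This proves the first claim. Hence if $a$ sees $x$ and $b$ sees $y$, then $(a+b)/2$ sees both, and by convexity it sees $[x,y]$.

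(ii) The limit is seen by any relative interior point of the convex hull of the sequence.

(iii) Let $x_n\to x$ in $D$ and let $d$ be in the relative interior of $D$. Since $g$ is continuous on this relative interior, for $0<t<1$ we have
$$g((1-t)x+td)=\lim g((1-t)x_n+td)\le(1-t)\liminf g(x_n)+tg(d).$$
Now let $t\downarrow0$. □

**Proposition 2** *Let $f:C\to\mathbb R$ be convex and $\mathcal S$-l.s.c. If $a$ sees $x$, then*
$$\widehat f(x)=\lim_{t\downarrow0}f((1-t)x+ta)=\sup_{0<t<1}\frac{f((1-t)x+ta)-tf(a)}{1-t}.\tag{2}$$
*In particular $\widehat f=f$ on $C$ and $\widehat f>-\infty$ on $lin(C)$.*

**Proof.** The limit $L$ exists in $]-\infty,+\infty]$ by convexity. It does not exceed the supremum, and $\widehat f(x)\le L$ by (A1). If $c_k\in C$ and $c_k\to_{\mathcal S}x$, then $(1-t)c_k+ta\to_{\mathcal S}(1-t)x+ta\in C$, so
$$f((1-t)x+ta)\le(1-t)\liminf f(c_k)+tf(a).$$
Thus the supremum is at most $\widehat f(x)$. For $x\in C$ take $a=x$. □

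**Theorem 3** *Let $C$ be any nonempty convex set and let $f:C\to\mathbb R$ be convex and $\mathcal S$-l.s.c. Then $\widehat C_0$ is convex, and on this set $\widehat f$ is a real-valued a.l.s.c. convex extension of $f$. If $g:D\to\mathbb R$ is a convex extension of $f$ with $D\subset lin(C)$, then $D\subset\widehat C_0$ and $\widehat f_{|D}\le g$, with equality iff $g$ is a.l.s.c.*

**Proof.** Let $x,y\in\widehat C_0$ and let $a$ see $[x,y]$. For $0<t<1$, the function $z\mapsto f((1-t)z+ta)$ is convex and l.s.c. on $[x,y]$. By the supremum formula in (2), so is $\widehat f$. This gives the first assertion.

If $x\in D$ is seen by $a$, then
$$f((1-t)x+ta)=g((1-t)x+ta)\le(1-t)g(x)+tf(a).$$
Letting $t\downarrow0$ gives $\widehat f(x)\le g(x)$, and gives the reverse inequality when $g$ is a.l.s.c. Conversely, $\widehat f_{|D}$ is a.l.s.c. by the first assertion. □

Formula (2) is classical in finite dimensions [11, Theorem 7.5]. With one fixed point $a$ it appears in [2, Proposition 14], and radial formulas for nonconvex functions are studied in [1]. For $\mathcal S=\mathcal S_0$ we have $\widehat C_0=\widehat C$, so Theorem 16 of [2] holds for every convex set. Smallest convex extensions were first obtained in [3], for sets with nonempty core.

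We turn to $\mathcal S$-lower semi-continuity. A convex set $A\subset C$ is a *barrel of $C$* if $\widetilde A\cap C=A$ and if $A$ has a *centre*, that is a point $a\in A$ such that for each $c\in C$ we have $(1-t)a+tc\in A$ for some $t\in\,]0,1]$. For instance, if $f$ is convex and $\mathcal S$-l.s.c. and $f(a)<s$, then $\{f\le s\}$ is a barrel with centre $a$. We call $C$ *quasi-regular* if
$$\widetilde{lin(A)}\cap C=A\quad\text{for every barrel }A\text{ of }C.$$

**Theorem 4** *A nonempty convex set $C$ is quasi-regular iff, for every $\mathcal S$-l.s.c. convex $f:C\to\mathbb R$, the restriction of $\widehat f$ to $\widehat C_0$ is $\mathcal S$-l.s.c. In particular, a semi-regular convex set satisfies the conclusion of [2, Theorem 17] iff it is quasi-regular.*

**Proof.** Suppose that this restriction is not $\mathcal S$-l.s.c. for some $f$. There are $x_n\to_{\mathcal S}x$ in $\widehat C_0$ and a real $r$ with $\widehat f(x_n)\le r<\widehat f(x)$. Let $a$ see $x$. By (2) we can choose $t\in\,]0,1[$ and $s$ such that
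$$(1-t)r+tf(a)<s<f(y),\qquad\text{where } y=(1-t)x+ta\in C.$$
By Theorem 3, the points $y_n=(1-t)x_n+ta$ lie in $\widehat C_0$ and satisfy $\widehat f(y_n)<s$. By (2), $f<s$ on a segment $]y_n,a_n]\subset C$ (possibly reduced to the point $y_n\in C$). Therefore $A=\{f\le s\}$ is a barrel and $y_n\in lin(A)$. Since $y_n\to_{\mathcal S}y\in C\setminus A$, the set $C$ is not quasi-regular.

Conversely, suppose that all these restrictions are $\mathcal S$-l.s.c. Given a barrel $A$ with centre $a$, put
$$p(c)=\inf\{s\ge1:\ a+(c-a)/s\in A\},\qquad c\in C.$$
This is the maximum of $1$ and of the gauge of $A-a$ at $c-a$, so $p$ is finite and convex. Since $\widetilde A\cap C=A$, (A1) shows that for $s\geq1$ we have $p(c)\le s$ iff $a+(c-a)/s\in A$. By (A2) and (A3), $p$ is then $\mathcal S$-l.s.c. If $x_n\in lin(A)$ and $x_n\to_{\mathcal S}x\in C$, then $\widehat p(x_n)=1$. Hence $p(x)\le1$, which means $x\in A$.

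The last assertion follows from Theorem 3, because $\widehat C_0=\widehat C$ when $C$ is semi-regular. □

The first case of the next proposition shows that Theorem 4 contains Barbet's theorem.

**Proposition 5** *A nonempty convex set $C$ is quasi-regular if it has a regular point, or if $lin(C)$ is thin.*

**Proof.** Let $c$ be a regular point and $A$ a barrel with centre $a$. Some point $b=(1-s)a+sc$ with $0<s\le1$ lies in $A$, and $b$ is regular by Proposition 1(i). Let $x_n\in lin(A)$ and $x_n\to_{\mathcal S}x\in C$. For $0<t<1$ we have $(1-t)x_n+tb\in\widetilde A\cap C=A$. Letting $n\to\infty$ and then $t\downarrow0$ gives $x\in A$.

If $lin(C)$ is thin, Theorem 3 and Proposition 1(iii) show that $\widehat f$ is always $\mathcal S$-l.s.c. on $\widehat C_0$. Now apply Theorem 4. □

We give two examples with $\mathcal S=X^{\mathbb N}$. Let $\varphi$ be the space of finitely supported real sequences with its finest locally convex topology. This space is thin. The nonzero elements of $\varphi$ whose last nonzero term is positive form a well-known convex set $C$ with $lin(C)=\varphi$. It is semi-regular and quasi-regular. It has no regular point, since a given point of $C$ does not see the opposite $-e_n$ of the $n$-th unit vector when $n$ is large.

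Semi-regularity alone does not suffice. In $\ell^2\times\varphi$ let $x_n=(e_n/n,0)$ and $u_n=(0,e_n)$. Let $C$ be the set of finite sums $z=\sum\theta_n(x_n+t_nu_n)$ with $\theta_n\ge0$, $\sum\theta_n\le1$ and $0<t_n\le1$. A convergent sequence of $C$ involves only finitely many indices $n$. So $C$ is semi-regular and $f(z)=1-\sum\theta_n$ is sequentially continuous. However $x_n\to0$, $\widehat f(x_n)=0$ and $f(0)=1$.

## 2 Extensions by convex diagonal processes

Our objective is now to show that a construction of this kind detects every failure of the extension theorem. From now on we assume that $\mathcal S$ is *linear*:

(L) $\mathcal S$ is a vector subspace of $X^{\mathbb N}$ which contains the constant sequences and is stable under passing to subsequences and under termwise multiplication by bounded real sequences.

The class $X^{\mathbb N}$ is linear. A linear class satisfies (A1)–(A3) and contains all bounded finite dimensional sequences, and $\widetilde A$ is then convex whenever $A$ is.

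A convex set $K$ has the *extension property* if, for every nonempty convex $C\subset K$ and every $\mathcal S$-l.s.c. convex $f:C\to\mathbb R$, the function $\widehat f$ is real-valued, convex and $\mathcal S$-l.s.c. on $\widehat C$. By Theorem 3, this says that the whole conclusion of [2, Theorem 17] holds for all convex subsets of $K$.

An *array* is a family $(x_{n,k})$ such that each *row* $(x_{n,k})_k$ has an $\mathcal S$-limit $x_n$, and $(x_n)$ has an $\mathcal S$-limit $x$. We write $H_n$ for the convex hull of the $n$-th row. An *averaging matrix* is a family $(\lambda_{j,n})$ of nonnegative numbers, finitely supported in $n$ for each $j$, such that
$$\sum_n\lambda_{j,n}=1\ \text{ for each } j,\qquad\lim_j\lambda_{j,n}=0\ \text{ for each } n.$$
A *convex diagonal* is a sequence $y_j=\sum_n\lambda_{j,n}y_{j,n}$, where $(\lambda_{j,n})$ is an averaging matrix and $y_{j,n}\in H_n$. The array is *good* if some convex diagonal $\mathcal S$-converges to $x$, and *bad* otherwise. Any infinite set of rows of a bad array forms a bad array.

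The space $X$ may have no nonzero continuous linear functional. We use instead the following form of the standard construction of m-independent sequences (see [8]).

**Proposition 6** *Suppose that vectors $w_1,w_2,\dots$ are to be chosen successively under some constraints. Suppose that at each step, for every neighbourhood $V$ of $0$, these constraints allow a choice in $V$ outside the span of the previous vectors. Then the choices can be made so that each coordinate $\alpha_i$ is continuous on the set $Q$ of finite sums $\sum\alpha_iw_i$ with $0\le\alpha_i\le1$.*

**Proof.** Put $V_0=X$. At step $i$ choose $w_i\in V_{i-1}$ outside the span of the previous vectors. The set
$$L_i=\Big\{\sum_{l\le i}\alpha_lw_l:\ 1/i\le\max_{l\le i}|\alpha_l|\le1\Big\}$$
is compact and does not contain $0$. Choose a balanced neighbourhood $V_i$ of $0$ with $V_i+V_i\subset V_{i-1}$ and $(V_i+V_i+V_i)\cap L_i=\emptyset$.

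Suppose that a finite sum $\sum\alpha_lw_l$ with $|\alpha_l|\le1$ lies in $V_i$. Since $\sum_{l>i}\alpha_lw_l\in V_i+V_i$, we get $\sum_{l\le i}\alpha_lw_l\in V_i+V_i+V_i$, and so $\max_{l\le i}|\alpha_l|<1/i$. Apply this to differences of points of $Q$. □

**Proposition 7** *Let $(x_{n,k})$ be a bad array whose sequence of row limits $(x_n)$ is infinite dimensional. There exist a convex set $C$, with $x\in C\subset conv(\{x\}\cup\bigcup_nH_n)$, and an $\mathcal S$-continuous affine function $f:C\to[0,1]$ such that $f(x)=1$, while $x_n\in\widetilde C$ and $\widehat f(x_n)=0$ for all $n$ in an infinite set $N$. If all rows are finite dimensional, we also have $x_n\in lin(C)$ for $n\in N$.*

**Proof.** After a translation and a deletion of rows, we may assume that $x=0$, that the $x_n$ are linearly independent, and that one of the following two cases occurs.

*Case 1: all rows are infinite dimensional.* The sequence $(x_n)_n$ and the sequences $(x_{n,k}-x_n)_k$ tend to $0$ and have infinite dimensional tails. Apply Proposition 6, drawing infinitely often, with increasing indices, from each of these countably many sequences.

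Let $N$ be the set of indices drawn from $(x_n)_n$. Let $\Gamma$ be the set of pairs $\gamma=(n,k)$ such that $n\in N$ and $k$ is an index drawn from $(x_{n,k}-x_n)_k$. Put $n(\gamma)=n$, $v_\gamma=x_{n,k}-x_n$ and $T=\{1\}$.

*Case 2: all rows are finite dimensional.* By Proposition 1(ii) there are vectors $u_n$ with $x_n+tu_n\in H_n$ for $0<t\le1$. We claim that, for each finite dimensional subspace $F$, the vectors $x_n,u_n$ are linearly independent modulo $F$ for infinitely many $n$.

Suppose not. Since $x_n\notin F$ for large $n$, we then have $u_n=\beta_nx_n+g_n$ with $g_n\in F$ for large $n$. Choose $t_n\in\,]0,1]$ with $|t_n\beta_n|\le1$ and $t_ng_n\to0$. Then
$$x_n+t_nu_n=(1+t_n\beta_n)x_n+t_ng_n\to_{\mathcal S}0,$$
so the array is good. This contradiction proves the claim.

We may therefore apply Proposition 6 as follows. At an odd step we draw some $x_n$ such that $x_n,u_n$ are independent modulo the previous vectors. At the next step we draw $v_n=\tau_nu_n$ with $0<\tau_n\le1$. Let $\Gamma=N$ be the set of indices used, and put $n(\gamma)=\gamma$ and $T=\,]0,1]$.

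*Construction of $f$.* In both cases $S_\gamma=x_{n(\gamma)}+Tv_\gamma$ is a convex subset of $H_{n(\gamma)}$. Let $C=conv(\{0\}\cup\bigcup_\gamma S_\gamma)$. Its points are the finite sums
$$z=\sum_\gamma p_\gamma(z),\qquad p_\gamma(z)=\theta_\gamma(z)\,(x_{n(\gamma)}+t_\gamma v_\gamma),$$
with $\theta_\gamma(z)\ge0$, $\sum_\gamma\theta_\gamma(z)\le1$ and $t_\gamma\in T$. Thus $C\subset Q$.

The number $\theta_\gamma(z)$ is the coordinate of $z$ along $v_\gamma$ in Case 1, and along $x_{n(\gamma)}$ in Case 2. In both cases $\theta_\gamma(z)t_\gamma$ is its coordinate along $v_\gamma$. So $\theta_\gamma$ and $p_\gamma$ are well defined, affine and continuous on $C$. Put
$$f(z)=1-\sum_\gamma\theta_\gamma(z).$$
Then $f$ is affine, $0\le f\le1$, $f(0)=1$, and $f=0$ on each $S_\gamma$. For $n\in N$, the point $x_n$ is an $\mathcal S$-limit of points of $\bigcup_\gamma S_\gamma$, so $\widehat f(x_n)=0$. In Case 2 it is seen by $x_n+v_n$.

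*Continuity of $f$.* Let $z_j\to_{\mathcal S}z$ in $C$, and let $\Gamma_0$ be the finite set of those $\gamma$ with $\theta_\gamma(z)>0$. Put
$$r_j=z_j-\sum_{\gamma\in\Gamma_0}p_\gamma(z_j),\qquad\rho_j=\sum_{\gamma\notin\Gamma_0}\theta_\gamma(z_j).$$
The sum subtracted from $z_j$ is a finite dimensional sequence converging to $z$. Hence $r_j\to_{\mathcal S}0$. Moreover $f(z)-f(z_j)-\rho_j\to0$, so it suffices to show that $\rho_j\to0$.

Suppose that $\rho_j\ge\delta>0$ along a subsequence. Along it, $y_j=r_j/\rho_j\to_{\mathcal S}0$ by (L). Each $y_j$ is a convex combination of points of the sets $S_\gamma$. Grouping these by rows gives $y_j=\sum_n\lambda_{j,n}y_{j,n}$ with $y_{j,n}\in H_n$. Here $\lambda_{j,n}$ is the coordinate of $y_j$ along $x_n$ if $n\in N$, and is $0$ otherwise. Since $y_j\to0$ in $Q$, we have $\lim_j\lambda_{j,n}=0$. So $(y_j)$ is a convex diagonal which $\mathcal S$-converges to $0$, a contradiction. □

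We can now state the main result.

**Theorem 8** *Let $X$ be a Hausdorff topological vector space, $\mathcal S$ a linear class and $K\subset X$ an $\mathcal S$-closed convex set (for instance $K=X$). The following are equivalent.*

*(a) $K$ has the extension property.*

*(b) Every $\mathcal S$-continuous affine function from a convex set $C\subset K$ to $[0,1]$ has an $\mathcal S$-l.s.c. extension, convex or not, to $\widetilde C$.*

*(c) Every array in $K$ whose sequence of row limits is infinite dimensional is good.*

*(d) For every convex $A\subset K$, the set $\widetilde A$ is $\mathcal S$-closed or thin.*

**Proof.** (a)⇒(b). For bounded $f$ we have $\widehat C=\widetilde C$.

(b)⇒(c). If (c) fails, take $C\subset K$ and $f$ from Proposition 7. An $\mathcal S$-l.s.c. extension $g$ of $f$ to $\widetilde C$ satisfies $g\le\widehat f$. Then $g(x_n)\le0$ for $n\in N$ and $g(x)=1$, which is impossible.

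(c)⇒(d). Suppose that $\widetilde A$ contains an infinite dimensional $\mathcal S$-convergent sequence $(b_n)$. Let $x_n\in\widetilde A$ and $x_n\to_{\mathcal S}x$. If $(x_n)$ is finite dimensional, replace $x_n$ by $(1-1/n)x_n+b_n/n$. We may thus assume that $(x_n)$ is infinite dimensional. It is the sequence of row limits of an array in $A$, whose convex diagonals lie in $A$. By (c), $x\in\widetilde A$.

(d)⇒(a). Let $f$ be convex and $\mathcal S$-l.s.c. on $C\subset K$. We first show that $\widehat f:\widehat C\to[-\infty,+\infty[$ is $\mathcal S$-l.s.c. By (A2), it suffices to prove that $\widehat f(x)\le r$ whenever $x_n\to_{\mathcal S}x$ in $\widehat C$ and $\widehat f(x_n)<r$ for all $n$. Put $A=\{f<r\}$. By (1), $x_n\in\widetilde A$. If $\widetilde A$ is $\mathcal S$-closed, then (1) gives $\widehat f(x)\le r$.

Otherwise $\widetilde A$ is thin, so $(x_n)$ is finite dimensional. Fix $a\in A$. Any $z\in\widehat C$ is the $\mathcal S$-limit of a sequence $(c_k)$ of $C$ on which $f$ is bounded above. For a small $t>0$, all the points $(1-t)a+tc_k$ lie in $A$. Hence $(c_k)$ is finite dimensional, and $z\in lin(C)$. Thus $\widehat C=\widehat C_0$. Theorem 3 and Proposition 1(iii), applied on $\widehat C\cap span\{x_n:n\in\mathbb N\}$, give $\widehat f(x)\le r$.

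Next, suppose that $\widehat f(x)<r$ and $\widehat f(y)<s$. Taking convex combinations of the two sequences supplied by (1) gives
$$\widehat f((1-t)x+ty)\le(1-t)r+ts\qquad(0\le t\le1).$$
So $\widehat C$ and $\widehat f$ are convex, as in [2, Proposition 9]. Finally, if $\widehat f(x)=-\infty$ and $a\in C$, this inequality gives $\widehat f((1-1/n)a+x/n)=-\infty$ for all $n$. This contradicts $\mathcal S$-lower semi-continuity at $a$. □

Spaces in which the sequential closure of every subset, or of every vector subspace, is sequentially closed are studied in [14] and [7]. The analogous condition on convex sets is sufficient for (a), but it is not necessary. Indeed $\varphi$ is thin, while it is classical that $lin(lin(A))\neq lin(A)$ for some convex $A\subset\varphi$.

## 3 Extensions in the locally convex case

We keep assumption (L), and we simplify the criterion under one further assumption:

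(LC) if $x_n\to_{\mathcal S}0$ and $(\lambda_{j,n})$ is an averaging matrix, then $\sum_n\lambda_{j,n}x_n\to_{\mathcal S}0$.

This holds when $X$ is locally convex and $\mathcal S=X^{\mathbb N}$, as one sees by applying a continuous seminorm. An array is *null* if all its row limits are $0$.

**Theorem 9** *Under (L) and (LC), the following are equivalent.*

*(a) $X$ has the extension property.*

*(b) For every real-valued $\mathcal S$-continuous affine function $f$ on a convex subset of $X$, the function $\widehat f$ does not take the value $-\infty$.*

*(c) $X$ is thin, or every null array is good.*

*(d) $X$ is thin, or $\widetilde A$ is $\mathcal S$-closed for every convex $A\subset X$.*

**Proof.** (a)⇒(b) is clear, and (d)⇒(a) follows from Theorem 8.

(c)⇒(d). Suppose that null arrays are good, and let $(x_{n,k})$ be an array in a convex set $A$. Take a convex diagonal $y_j\to_{\mathcal S}0$ of $(x_{n,k}-x_n)$, with matrix $(\lambda_{j,n})$. The points $y_j+\sum_n\lambda_{j,n}x_n$ lie in $A$ and $\mathcal S$-converge to $x$ by (LC). So $\widetilde A$ is $\mathcal S$-closed.

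(b)⇒(c). Suppose that there are an infinite dimensional sequence $b_m\to_{\mathcal S}0$ and a bad null array $(u_{n,k})$. We first arrange that all rows are infinite dimensional. If infinitely many rows are so, we keep only those. Otherwise we delete them and replace $u_{n,k}$ by $u_{n,k}+b_{n+k}$. In a convex diagonal with matrix $(\lambda_{j,n})$, the added terms form a convex combination of the $b_m$, in which $b_m$ has weight at most $\sum_{n<m}\lambda_{j,n}$. By (LC) these combinations $\mathcal S$-converge to $0$, so the new array is still bad.

Apply Proposition 6, drawing infinitely often, with increasing indices, from each sequence $(nu_{n,k})_k$. We obtain vectors $w_i$, where $w_i/n_i$ is a term of the row with index $n_i$. On $C=conv\{w_i:i\in\mathbb N\}$ define the affine function
$$f\Big(\sum\alpha_iw_i\Big)=-\sum n_i\alpha_i.$$
For each $n$, the $w_i$ with $n_i=n$ $\mathcal S$-converge to $0$. Hence $\widehat f(0)=-\infty$.

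It remains to show that $f$ is $\mathcal S$-continuous. Let $z_j\to_{\mathcal S}z$ in $C$, let $I=\{i:\alpha_i(z)>0\}$, and put
$$r_j=\sum_{i\notin I}\alpha_i(z_j)w_i,\qquad\sigma_j=\sum_{i\notin I}\alpha_i(z_j),\qquad\rho_j=\sum_{i\notin I}n_i\alpha_i(z_j).$$
The coordinates are continuous and sum to $1$ on $C$. Therefore $r_j\to_{\mathcal S}0$, $\sigma_j\to0$ and $f(z)-f(z_j)-\rho_j\to0$.

Suppose that $\rho_j\ge\delta>0$ along a subsequence. Along it $r_j/\rho_j\to_{\mathcal S}0$. Also $r_j/\rho_j$ is a convex combination of terms of the array, in which row $n$ has weight at most $n\sigma_j/\delta$. This weight tends to $0$, so the array is good, a contradiction. Hence $\rho_j\to0$, and (b) fails. □

The same construction determines when all convex sets are quasi-regular.

**Theorem 10** *Under (L) and (LC), every nonempty convex subset of $X$ is quasi-regular iff $X$ is thin or every thin convex subset of $X$ is finite dimensional.*

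**Proof.** Suppose that there are an infinite dimensional sequence $b_n\to_{\mathcal S}0$ and an infinite dimensional thin convex set $B$. We may assume that $0\in B$. Take linearly independent $u_n\in B$. Each convex diagonal of the null array $(u_n/k)$ lies in $B$. It is infinite dimensional, because infinitely many $u_n$ occur in it. So this array is bad. By (LC), the array $(b_n+u_n/k)$ is bad too. Its rows are finite dimensional, so Proposition 7 and Theorem 4 give a convex set which is not quasi-regular.

Conversely, if $X$ is thin we use Proposition 5. Suppose that thin convex sets are finite dimensional. It suffices to prove that $\widetilde{lin(A)}\subset\widetilde A$ for every convex $A$. Let $x_n\to_{\mathcal S}x$, where $x_n+tu_n\in A$ for $0<t\le1$. If $(u_n)$ is finite dimensional, then $x_n+t_nu_n\to_{\mathcal S}x$ for suitable $t_n\in\,]0,1]$.

Otherwise we may assume that the $u_n$ are linearly independent. Their convex hull contains an infinite dimensional $\mathcal S$-convergent sequence $z_j=\sum_n\mu_{j,n}u_n$. After extraction, the largest index $n_j$ with $\mu_{j,n_j}>0$ tends to infinity. Then
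$$\lambda_{j,n}=(1-1/j)\,\delta_{n,n_j}+\mu_{j,n}/j$$
is an averaging matrix, and $0<\mu_{j,n}/j\le\lambda_{j,n}$ whenever $\lambda_{j,n}>0$. So the points $\sum_n\lambda_{j,n}x_n+z_j/j$ lie in $A$. By (LC) they $\mathcal S$-converge to $x$. □

We finish with some classical families of spaces. A Banach space $E$ is a *Grothendieck space* if weak* null sequences of $E^*$ are weakly null. The cardinal $\mathfrak b$ is the least size of a family in $\mathbb N^{\mathbb N}$ which no single function eventually dominates.

**Corollary 11** *Let $\mathcal S$ be the class of all sequences.*

*(i) The dual of a Banach space $E$, with the weak\* topology, has the extension property iff $E$ is a Grothendieck space.*

*(ii) A Hausdorff (LF)-space has the extension property iff it is metrizable or isomorphic to $\varphi$.*

*(iii) The product $\mathbb R^I$ has the extension property iff $|I|<\mathfrak b$.*

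**Proof.** We use condition (c) of Theorem 9.

(i) If $E$ is a Grothendieck space, the rows of a null array are weakly null. Mazur's theorem gives $y_n\in H_n$ with $\|y_n\|\le1/n$, so the array is good.

If it is not, there are a weak* null sequence $(u_k)$ and $\xi\in E^{**}$ with $\xi(u_k)\ge1$ for all $k$. This sequence must be infinite dimensional, so $E^*$ is not thin. A convex diagonal of the null array $(nu_k)$ satisfies $\xi(y_j)\ge\sum_nn\lambda_{j,n}\to+\infty$. By the Banach–Steinhaus theorem it is not weak* convergent.

(ii) Null arrays in a metrizable space are good, and $\varphi$ is thin. Conversely, let $X$ be a nonmetrizable (LF)-space with the extension property. An (LF)-space is metrizable iff it is Baire-like [13], and a barrelled space which is not Baire-like contains a subspace isomorphic to $\varphi$ [12]. So $X$ has an infinite dimensional thin subspace, and the proof of Theorem 10 gives a bad null array. Hence $X$ is thin. Each defining Fréchet space is then finite dimensional, since otherwise it would contain a linearly independent null sequence. Thus $X$ is isomorphic to $\varphi$.

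(iii) Let $|I|<\mathfrak b$ and let $(u_{n,k})$ be a null array. Choose $h_i(n)$ such that $|u_{n,k}(i)|\le1/n$ for $k\ge h_i(n)$. If $h$ eventually dominates each $h_i$, then $u_{n,h(n)}\to0$.

Let $|I|\ge\mathfrak b$; then $\mathbb R^I$ is not thin. Take increasing functions $h_i$, $i\in I$, which no single function eventually dominates. Put $u_{n,k}(i)=2^{n+k}$ if $k\le h_i(n)$, and $u_{n,k}(i)=0$ otherwise. Suppose that a convex diagonal $(y_j)$ of this null array tends to $0$. For each $m$ choose $j_m\ge m$ such that the rows $n>m$ have total weight greater than $1/2$ in $y_{j_m}$. Since $\sum_{n>m}\sum_k2^{-n-k}\le1/2$, some term $u_{n_m,k_m}$ with $n_m>m$ has weight greater than $2^{-n_m-k_m}$. For each $i$ and all large $m$ we have $y_{j_m}(i)<1$, hence $k_m>h_i(n_m)\ge h_i(m)$. This is a contradiction. □

The bad array in (i) is modelled on the one used by Ostrovskii [10, Theorem 2]. He found, in the dual of every nonreflexive space, a convex set whose weak* derived set differs from its weak* closure. The use of Mazur's theorem in duals of Grothendieck spaces is known (see [9] and [6, Proposition 3.1.2]), and so is the role of $\mathfrak b$ for ordinary diagonal sequences.

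The last result uses a proper class of sequences. For this class, $\mathcal S$-lower semi-continuity is usually called the Fatou property.

**Corollary 12** *Let $P$ be a probability measure and let $X$ be an ideal of $L^0(P)$ with a complete lattice norm. Give $X$ the topology of convergence in probability, and let $\mathcal S$ be the class of order bounded sequences. Then $X$ has the extension property iff its norm is order continuous, that is, $\|g_k\|\to0$ whenever $g_k\in X$ and $g_k\downarrow0$ a.s.*

**Proof.** Assumption (L) is clear. For sequences dominated by $h\in X$, convergence in probability is convergence in $L^1((1+h)^{-1}P)$, which gives (LC).

Suppose that the norm is order continuous. Each row of a null array has a subsequence converging a.s., and hence in norm. Choose $k_n$ with $\|u_{n,k_n}\|\le2^{-n}$. Then $\sum_n|u_{n,k_n}|\in X$, so $u_{n,k_n}\to_{\mathcal S}0$ and the array is good.

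Otherwise there is a sequence $g_k\downarrow0$ with $\|g_k\|\ge1$. It must be infinite dimensional, so $X$ is not thin. Each term $y_j$ of a convex diagonal of the null array $(ng_k)$ satisfies $y_j\ge(\sum_nn\lambda_{j,n})\,g_k$ for some $k$. Hence $\|y_j\|\to\infty$, and $(y_j)$ is not order bounded. In both cases Theorem 9 gives the conclusion. □

Related criteria for order closures of sets are given in [4] for sublattices and in [5, Proposition 3.3] for convex subsets of Orlicz spaces.

In the spaces of Corollaries 11(i) and 12, no infinite dimensional convex set is thin. Indeed, such a set contains an infinite dimensional sequence $a+t_n(c_n-a)$ with $\sum t_n\|c_n-a\|<\infty$. By Theorems 4 and 10, semi-regularity alone therefore gives the conclusion of [2, Theorem 17] in all these spaces, including those without the extension property.
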